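# Nash Equilibrium Computation in Subnetwork Zero-Sum Games under Arbitrary Switching without Auxiliary Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed subgradient algorithm of Lou, Hong, Xie, Shi and Johansson for a zero-sum game between two subnetworks with switching, weight-unbalanced digraphs. For strictly convex-concave games they showed that convergent stepsizes exist, but these stepsizes depend on all future graphs. We give one causal stepsize rule that works for every uniformly jointly strongly connected graph sequence. It changes neither the algorithm nor its messages, and agents need no network size, out-degree or connectivity bound. The rule achieves a Nash equilibrium exactly for those games whose centralized saddle flow converges, so strictness in one variable is enough. A vanishing local regularizer extends convergence to all Lipschitz convex-concave games with an equilibrium. On bounded sets, the averaged states have duality gap $k^{-1/2}$ up to a logarithmic factor. Finally, we show that neither symmetry breaking nor, for general games, a modification of the algorithm can be avoided.

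## I. Introduction

In a subnetwork zero-sum game, one group of agents minimizes a sum of private functions and another group maximizes it. Gharesifard and Cortés [2] studied this problem on fixed undirected and weight-balanced graphs. Lou et al. [1] proposed a projected subgradient algorithm for switching graphs, and Huang et al. [3] obtained regret bounds for a mirror descent version with doubly stochastic weights.

When the weights are only row-stochastic, agents have unequal and changing influence, and a common stepsize can lead to a wrong limit or to no limit [1], [4]. For strictly convex-concave games, [1, Theorem 4.4] shows that suitable heterogeneous stepsizes exist for every uniformly jointly strongly connected (UJSC) sequence. They cannot be implemented, because they are computed from the infinite product of future weight matrices. Implementable rules are given in [1, Theorem 4.5] for periodic switching and for matrices with a common left eigenvector. There, agents exchange auxiliary vectors with one entry for each member of their subnetwork.

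Other remedies for imbalance also enlarge the messages. Subgradient-push [5] transmits an extra weight and needs out-degrees. The row-stochastic methods of [6], [7] transmit eigenvector estimates and need a fixed graph. The closest recent work is that of Liang, Song and Yuan [8], who solve smooth, possibly nonconvex, unconstrained minimization under arbitrary UJSC row-stochastic switching. Their method modifies the averaging protocol, adds $n$ numbers to each message, and requires each of the $n$ agents to know $n$ and its own index. To our knowledge, it has remained open whether causal stepsizes alone can make the algorithm of [1] converge under arbitrary switching.

We show that they can, and that nothing besides the states has to be transmitted. Our contributions are the following.

- We construct a causal stepsize rule for the unmodified algorithm that is valid for all UJSC sequences. An agent uses only its own states, its own weighted averages, the time, and a label that is never transmitted and may be drawn at random.
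- We characterize the games for which the rule achieves a Nash equilibrium. They strictly include both classes treated in [1].
- We cover all remaining Lipschitz convex-concave games that have an equilibrium by a vanishing regularizer. We also prove a nearly optimal rate for the averaged states.
- We prove that deterministic rules without labels fail, and that no nonnegative stepsizes solve all convex-concave games.

Under our rule the agents take turns. Each reads from its own later state what fraction of its step the subnetwork retained, and adds the lost part to its next stepsize. Several ingredients have precedents. The principle of controlling influence instead of predicting it appears in [8], where influence is recorded in transmitted vectors. Taking turns is the idea of incremental methods [11], and carrying a remainder forward is error feedback [12]. Comparison with a monotone flow [13] and iterative regularization [14] are classical. What is new here is that the projected subgradient step serves as its own probe of the network.

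Section II collects preliminaries, and Section III describes the problem and the rule. The results are stated in Section IV and proved in Section V. Section VI gives two examples, and Section VII concludes.

*Notations:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. A prime on a stochastic vector denotes transposition, and $\mathbf 1$ is the all-ones vector.

## II. Preliminaries

### A. Graph Theory

A stochastic matrix $A$ is nonnegative with unit row sums. Its digraph contains the arc $(j,i)$ when $A_{ij}>0$. A digraph sequence is UJSC with window $T$ if the union of any $T$ consecutive digraphs is strongly connected. The following is [1, Lemma 5.5], which rests on [15].

**Lemma 2.1.** *Let $A(k)$, $k\ge0$, be stochastic matrices of order at most $n$, with positive diagonals and all positive entries at least $\eta$. Suppose their digraphs are UJSC with window $T$. Put $\Phi(k,s)=A(k-1)\cdots A(s)$ and $\Phi(s,s)=I$. There are stochastic vectors $\phi(s)$, and constants $\phi_*,\rho\in(0,1)$ and $C_0\geq 2$ depending only on $n,\eta,T$, such that*
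$$\phi_i(s)\ge\phi_*,\qquad \sum_j|\Phi(k,s)_{ij}-\phi_j(s)|\le C_0\rho^{k-s}\qquad\text{for all } i \text{ and } k\ge s.$$

Letting $k\to\infty$ in $\Phi(k,s)=\Phi(k,s+1)A(s)$ gives $\phi(s)'=\phi(s+1)'A(s)$.

### B. Convex Analysis

The projection $P_X$ onto a nonempty closed convex set $X$ satisfies
$$|P_X(x)-u|\le|x-u|\qquad(u\in X).\tag{1}$$
For a convex-concave function $f$, the subdifferential in the convex variable is $\partial_xf$, and the superdifferential in the concave variable is $\partial_yf$.

### C. Saddle Point and Nash Equilibrium

Let $X\subseteq\mathbb R^{m_1}$ and $Y\subseteq\mathbb R^{m_2}$ be nonempty, closed and convex. Let $U$ be continuous and convex-concave on $Z=X\times Y$. For $z=(x,y)$ and $u=(u_1,u_2)$ in $Z$, define
$$\Upsilon(z,u)=U(x,u_2)-U(u_1,y),\qquad \operatorname{gap}(z)=\sup_{u\in Z}\Upsilon(z,u).$$
The function $\Upsilon$ is convex in $z$, and $\Upsilon(z,u)=-\Upsilon(u,z)$. A point $z^*\in Z$ is a saddle point, equivalently a Nash equilibrium, when $\Upsilon(z,z^*)\ge0$ for all $z\in Z$. The saddle points form a closed convex product set $Z^*=X^*\times Y^*$, on which $U$ has a constant value $U^*$.

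A trajectory of the *saddle flow* is a locally absolutely continuous curve $w:[0,\infty)\to Z$ such that, for almost every $\tau$,
$$\langle\dot w(\tau),w(\tau)-u\rangle\le-\Upsilon(w(\tau),u)\qquad\text{for all }u\in Z.\tag{2}$$
This is centralized projected descent-ascent in continuous time. It can be written as $-\dot w\in F(w)$, where
$$F(z)=\{\zeta:\langle\zeta,z-u\rangle\ge\Upsilon(z,u)\text{ for all } u\in Z\}$$
is the maximal monotone saddle operator of [16]. Thus [17, Theorem 3.1] gives the following.

**Lemma 2.2.** *Suppose each $F(z)$, $z\in Z$, contains a vector of norm at most $M$. Then exactly one trajectory starts at each point of $Z$, and it is $M$-Lipschitz. The distance between two trajectories is non-increasing.*

By (2), the distance from a trajectory to any saddle point is non-increasing. We call the game **flow-convergent** if every trajectory converges to a point of $Z^*$. This property does not involve the network.

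## III. Distributed Nash Equilibrium Computation

The two subnetworks have disjoint agent sets $\mathcal V_1,\mathcal V_2$ of sizes $n_1,n_2$. Put $\mathcal V=\mathcal V_1\cup\mathcal V_2$ and $n=n_1+n_2$. Each agent $i\in\mathcal V_1$ holds a convex-concave function $f_i:\mathbb R^{m_1}\times\mathbb R^{m_2}\to\mathbb R$, each agent $i\in\mathcal V_2$ holds such a function $g_i$, and
$$U=\sum_{i\in\mathcal V_1}f_i=\sum_{i\in\mathcal V_2}g_i\quad\text{on }Z.$$
The first subnetwork minimizes $U$ over $X$, and the second maximizes it over $Y$.

**A1** *(Existence)* $Z^*$ is nonempty.

**A2** *(Connectivity)* The digraphs within each subnetwork have all self-loops and are UJSC with window $T$. Every agent hears from the other subnetwork at least once in any $T$ consecutive steps.

**A3** *(Weights)* Every arc present at time $k$ has weight $a_{ij}(k)\ge\eta>0$. An agent's weights on its own subnetwork sum to one. Its weights on the other subnetwork sum to one whenever it hears from that subnetwork.

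**A4** *(Lipschitz Objectives)* All $f_i$ and $g_i$ are $L$-Lipschitz on $Z$. At points of $Z$, the elements of $\partial_xf_i$ and $\partial_yg_i$ have norm at most $L$.

**Remark 3.1.** A2 and A3 are as in [1]. A1 is weaker than its counterpart there, which concerns every weighted sum of the $f_i$. Of A4, the subgradient bound is stated in [1], and the Lipschitz bound is used in its proofs. A1 and A4 are automatic when $Z$ is bounded.

The algorithm of [1] is
$$\begin{aligned}
x_i(k+1)&=P_X\big(\hat x_i(k)-\alpha_{i,k}q_i(k)\big),& q_i(k)&\in\partial_xf_i(\hat x_i(k),\breve x_i(k)),& i&\in\mathcal V_1,\\
y_i(k+1)&=P_Y\big(\hat y_i(k)+\alpha_{i,k}q_i(k)\big),& q_i(k)&\in\partial_yg_i(\breve y_i(k),\hat y_i(k)),& i&\in\mathcal V_2,
\end{aligned}\tag{3}$$
where
$$\hat x_i(k)=\sum_{j\in\mathcal V_1}a_{ij}(k)x_j(k),\qquad \hat y_i(k)=\sum_{j\in\mathcal V_2}a_{ij}(k)y_j(k).$$
The *opponent estimate* $\breve x_i(k)$, respectively $\breve y_i(k)$, is the weighted average of the opposing states at the last time $\le k$ when agent $i$ received any. Its value before the first reception is part of the initial condition.

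**Definition 3.1.** The network *achieves a Nash equilibrium* if, for every initial condition and every choice of subgradients, there is $(x^*,y^*)\in Z^*$ such that $x_i(k)\to x^*$ for all $i\in\mathcal V_1$ and $y_i(k)\to y^*$ for all $i\in\mathcal V_2$.

**A5** *(Labels)* Agent $i$ holds a number $\lambda_i\in[0,1)$, and these numbers are distinct within each subnetwork.

An agent with a positive integer identifier $i$ can use $\lambda_i=1/(i+1)$. Anonymous agents can draw their labels independently and uniformly, and then A5 holds almost surely.

We now define the stepsizes. Fix $\nu\in[1/2,1]$, an integer $b\ge1$, and non-decreasing integers $1\le N_t\le\sqrt t$ with $N_t\to\infty$. None of these choices depends on the game or the network. Put
$$\gamma_t=t^{-\nu},\qquad R_t=N_t\lceil\ln(t+1)\rceil,\qquad k_b=0,\qquad k_{t+1}=k_t+N_tR_t .$$
For $t\ge b$, *frame* $t$ consists of the steps $k_t\le k<k_{t+1}$. It is divided into $N_t$ *rounds* of $R_t$ steps each.

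**Stepsize Rule.** Agent $i$ stores a remainder $r_i(t)$, with $r_i(b)=0$. Its own round in frame $t$ begins at $\kappa=k_t+\lfloor N_t\lambda_i\rfloor R_t$. It uses
$$\alpha_{i,k}=\begin{cases}d_i(t):=\gamma_t+r_i(t),&k=\kappa,\\ \gamma_t^3/R_t,&\text{at all other steps of frame } t.\end{cases}\tag{4}$$
It records its displacement, and what is left of that displacement at the end of the round:
$$v_i(t)=x_i(\kappa+1)-\hat x_i(\kappa),\qquad \Delta_i(t)=x_i(\kappa+R_t)-\hat x_i(\kappa).$$
For $i\in\mathcal V_2$, replace $x$ by $y$. The agent then sets
$$p_i(t)=\begin{cases}P_{[0,1]}\Big(\dfrac{\langle\Delta_i(t),v_i(t)\rangle}{|v_i(t)|^2}\Big),&|v_i(t)|>\gamma_t^2,\\[2mm] 1,&\text{otherwise},\end{cases}\qquad r_i(t+1)=(1-p_i(t))\,d_i(t).\tag{5}$$

**Remark 3.2.** All stepsizes are positive and depend only on the past. The rule is built around the identity
$$p_i(t)d_i(t)=\gamma_t+r_i(t)-r_i(t+1).\tag{6}$$
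The left side measures the part of the stepsize that the subnetwork retained. By (6), its cumulative sum is the same for all agents, up to the current remainder.

## IV. Main Results

We first treat the unmodified algorithm, then general convex-concave games, and finally the limits of stepsize design.

### A. Arbitrarily Switching Unbalanced Graphs

**Theorem 4.1.** *Suppose A1–A5 hold and $1/2<\nu\le1$. Algorithm (3) with rule (4)–(5) achieves a Nash equilibrium for every $b\ge1$ if and only if the game is flow-convergent.*

The proof is in Section V.B. The next result, proved in Section V.C, gives conditions that are easy to check.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the game is flow-convergent, and hence the network achieves a Nash equilibrium, in each of the following cases:*

*(i) $U$ is strictly convex in $x$, or strictly concave in $y$;*

*(ii) $X^*$ or $Y^*$ has an interior point;*

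*(iii) $U$ is the sum of a function of $x$ and a function of $y$.*

**Remark 4.1.** Case (i) gives the conclusion of [1, Theorem 4.4] with causal stepsizes, and with strictness for only one player. It also removes the restrictions on the switching and the auxiliary vectors from [1, Theorem 4.5]. Case (ii) is covered by [1, Theorem 4.1] only when the graphs are balanced and both sets have interior points. Case (iii) includes constrained nonsmooth distributed optimization. For the centralized flow, criteria such as (i) are known [18]–[20]; we include a proof for our setting.

**Remark 4.2.** The convergence proofs apply separately to each realized graph sequence. Subject to A2 and A3, the graphs and weights may therefore be chosen by an adversary who sees the states and the labels.

### B. General Convex-Concave Games

Let $\psi(x)=\sqrt{1+|x|^2}$ and $\Psi(x,y)=n_1\psi(x)+n_2\psi(y)$. The *regularized algorithm* is (3)–(5), with $f_i$ and $g_i$ replaced during frame $t$ by
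$$f_i^t(x,y)=f_i(x,y)+\varepsilon_t\psi(x),\qquad g_i^t(x,y)=g_i(x,y)-\varepsilon_t\psi(y).\tag{7}$$
This change is local and leaves the messages as they were.

**Theorem 4.3.** *Suppose A1–A5 hold, $1/2\le\nu<1$, and $\varepsilon_t=t^{-c}$ with $0<c<1-\nu$. Then the regularized algorithm achieves a Nash equilibrium of $U$. The limit is the unique minimizer of $\Psi$ on $Z^*$.*

If averaged states are acceptable, no regularizer is needed. For $b=1$ and $k$ in frame $t$, let
$$\tilde x_i(k)=\frac1t\sum_{s=1}^tx_i(k_s),\qquad \tilde y_j(k)=\frac1t\sum_{s=1}^ty_j(k_s).$$

**Theorem 4.4.** *Suppose A1–A5 hold, $Z$ is bounded, and all initial values lie in their constraint sets. Run (3)–(5) with $\nu=1/2$ and $b=1$. Then, for all $i\in\mathcal V_1$, $j\in\mathcal V_2$ and $k\ge0$,*
$$\operatorname{gap}\big(\tilde x_i(k),\tilde y_j(k)\big)\le C_1N_{k+1}\sqrt{\frac{\ln(k+2)}{k+1}}.$$
*The constant $C_1$ depends only on $n,\eta,T,L$, the diameter of $Z$, the labels and $\{N_t\}$.*

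These two theorems are proved in Sections V.D and V.E.

**Remark 4.3.** The sequence $N_t$ may grow arbitrarily slowly, at the price of a larger $C_1$. The constant does not depend on $m_1,m_2$. No dimension-free bound of smaller order than $k^{-1/2}$ is possible, even for one agent minimizing a Lipschitz convex function from subgradients [21]. Thus the exponent is optimal. We have not optimized $C_1$, which can be very large.

### C. Limits of Stepsize Design

Call a rule *label-free* if all agents of a subnetwork compute their stepsizes by the same deterministic function of the following data: the time, their own objective, their own history, and the multisets of (weight, state) pairs received from each subnetwork at each step.

**Theorem 4.5.** *(i) Every label-free rule fails to achieve a Nash equilibrium on some network that satisfies A1–A4 and has strictly convex-concave objectives.*

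*(ii) There are a network satisfying A1–A4 and an initial condition from which (3) does not converge to a Nash equilibrium for any nonnegative stepsizes, even ones chosen with complete knowledge of the problem and the initial condition.*

The proof is in Section V.F. Part (i) adapts the known indistinguishability argument for anonymous broadcast networks [9]; randomization was used to overcome that obstacle for averaging in [10]. Part (ii) adapts the standard determinant argument for bilinear games (see [22]) to projections and state-dependent stepsizes.

## V. Proofs

### A. Supporting Lemmas

We treat both algorithms together, taking $\varepsilon_t\equiv0$ in (7) for the unmodified one. In either case $0\le\varepsilon_t\le1$ and $0\le\varepsilon_t-\varepsilon_{t+1}\le\gamma_t$. After increasing $L$ by one, A4 also holds for $f_i^t$ and $g_i^t$. The letter $C$ denotes constants that depend only on $n,\eta,T,L$ and may change from line to line.

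Let $\phi_i(k)$, $i\in\mathcal V$, be the weights given by Lemma 2.1 for the two subnetworks. They are used only in the analysis. Define
$$\bar x(k)=\sum_{i\in\mathcal V_1}\phi_i(k)x_i(k),\qquad \bar y(k)=\sum_{i\in\mathcal V_2}\phi_i(k)y_i(k),\qquad z_t=(\bar x(k_t),\bar y(k_t)).$$
A run *starts in agreement* at $z\in Z$ if every initial state and opponent estimate equals the corresponding component of $z$.

Put $\sigma_t=C_0\rho^{R_t-1}$. Since $N_t\to\infty$, this decays faster than every power of $t$. By this and A5, there is $t_*$, independent of $b$ and of the run, with the following properties for all $t\ge t_*$: agents of the same subnetwork have different rounds in frame $t$, and
$$\begin{gathered}R_t\ge T,\qquad 22L\gamma_t\le\phi_*,\qquad \sigma_t\le\min\{1/8,\ \gamma_t^3/t\},\\ (\gamma_t/\gamma_{t+1})^3\le4/3,\qquad (1-\phi_*/2)\,\gamma_t/\gamma_{t+1}\le1-\phi_*/4.\end{gathered}\tag{8}$$

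The first lemma shows that the agents measure their influence accurately and that their remainders stay small.

**Lemma 5.1.** *Suppose A2–A5 hold. For each run there is $t_0\ge\max\{b,t_*\}$ such that the following hold for all $t\ge t_0$.*

*(i) $0\le r_i(t)\le d_i(t)\le5\gamma_t/\phi_*$ for every $i$.*

*(ii) $\big|\bar x(k_{t+1})-\bar x(k_t)-\sum_{i\in\mathcal V_1}p_i(t)v_i(t)\big|\le C\gamma_t^2$, and likewise for $\bar y$ and $\mathcal V_2$.*

*(iii) $|z_{t+1}-z_t|\le C\gamma_t$. During frame $t$, every state and every opponent estimate is within $C\gamma_t$ of the corresponding component of $z_t$.*

*If $b\ge t_*$ and the run starts in agreement, one can take $t_0=b$. In the setting of Theorem 4.4, $t_0$ is bounded in terms of the quantities listed there.*

*Proof:* All states and opponent estimates lie in their constraint sets from time $T$ on. If they do not initially, discard the frames that begin before time $T$. We consider only frames $t\ge t_*$ and argue for $\mathcal V_1$. The argument for $\mathcal V_2$ is the same.

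*Step 1: Disagreement.* Let $e_i(k)=x_i(k+1)-\hat x_i(k)$. By (1), $|e_i(k)|\le L\alpha_{i,k}$. The identity following Lemma 2.1 gives
$$\bar x(k+1)=\bar x(k)+\sum_{i\in\mathcal V_1}\phi_i(k+1)e_i(k).\tag{9}$$
Hence, for $k\ge s$,
$$\begin{aligned}x_i(k)-\bar x(k)={}&\sum_j\big(\Phi(k,s)_{ij}-\phi_j(s)\big)\big(x_j(s)-\bar x(s)\big)\\&+\sum_{l=s}^{k-1}\sum_j\big(\Phi(k,l+1)_{ij}-\phi_j(l+1)\big)e_j(l).\end{aligned}$$
So $\delta(k)=\max_i|x_i(k)-\bar x(k)|$ satisfies
$$\delta(k)\le C_0\rho^{k-s}\delta(s)+L\sum_{l=s}^{k-1}\min\{2,C_0\rho^{k-l-1}\}\max_i\alpha_{i,l}.\tag{10}$$

Since $0\le r_i(t+1)\le d_i(t)$, we always have $d_i(t)\le\sum_{s=b}^t\gamma_s\le t$. Consider any round of frame $t$, beginning at time $\kappa$. The stepsizes are at most $t$ at its first step and equal $\gamma_t^3/R_t$ afterwards. By (8) and (10),
$$\delta(\kappa+R_t)\le\sigma_t\delta(\kappa)+\sigma_tLt+2L\gamma_t^3\le\delta(\kappa)/8+3L\gamma_t^3 .$$
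Therefore the ratio $\xi=\delta(\kappa)/\gamma_t^3$ obeys $\xi_{\rm next}\le\xi/6+4L$ from each round to the next, including across frame boundaries. The bound $\xi\le5L$ is eventually reached, and it is then preserved. Thus, from some frame on,
$$\delta(k)\le5L\gamma_t^3\quad\text{at both ends of every round of frame }t.\tag{11}$$

*Step 2: Measurement.* Suppose (11) holds in frame $t$. Let agent $i$'s round begin at $\kappa$, and write $\varphi=\phi_i(\kappa+1)\in[\phi_*,1]$. All stepsizes of the subnetwork in this round, other than $\alpha_{i,\kappa}$, equal $\gamma_t^3/R_t$. By (9),
$$|\bar x(\kappa+R_t)-\bar x(\kappa)-\varphi v_i(t)|\le L\gamma_t^3.\tag{12}$$
By (11), both $|\hat x_i(\kappa)-\bar x(\kappa)|$ and $|x_i(\kappa+R_t)-\bar x(\kappa+R_t)|$ are at most $5L\gamma_t^3$. Hence
$$|\Delta_i(t)-\varphi v_i(t)|\le11L\gamma_t^3.$$
If $|v_i(t)|>\gamma_t^2$, this and (1) give
$$|p_i(t)-\varphi|\le\frac{11L\gamma_t^3}{|v_i(t)|}\le11L\gamma_t\le\phi_*/2.$$
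Otherwise $p_i(t)=1$ and $|v_i(t)|\le\gamma_t^2$. In both cases,
$$p_i(t)\ge\phi_*/2,\qquad |p_i(t)-\varphi|\,|v_i(t)|\le\gamma_t^2.\tag{13}$$
In a round that belongs to no agent of $\mathcal V_1$, the point $\bar x$ moves by at most $L\gamma_t^3$. Sum over all rounds, using (12), (13) and $N_t\gamma_t\le1$. This proves (ii) with $C=n+L$.

*Step 3: Remainders.* By (5), (8) and (13),
$$\frac{d_i(t+1)}{\gamma_{t+1}}\le\Big(1-\frac{\phi_*}4\Big)\frac{d_i(t)}{\gamma_t}+1 .$$
So the bound in (i) is eventually reached, and it is then preserved.

*Step 4: Motion within a frame.* Suppose (i) and (11) hold in frame $t$. By (9), the total motion of $\bar x$ in the frame is at most $L(5n\gamma_t/\phi_*+N_t\gamma_t^3)\le C\gamma_t$. Applying (10) from the start of each round gives $\delta(k)\le C\gamma_t$ throughout the frame. This proves (iii) for $z_{t+1}$ and for the states.

An opponent estimate is a convex combination of states fewer than $T$ steps old. These states belong to frame $t$ or $t-1$. Since $\gamma_{t-1}\le2\gamma_t$, the rest of (iii) follows after increasing $t_0$ by one.

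It remains to verify the last two claims. If the run starts in agreement and $b\ge t_*$, then initially $\xi=0$ and $d_i(b)/\gamma_b=1$, and the initial opponent estimates are exact. So all bounds hold from frame $b$ on. In the setting of Theorem 4.4, at frame $t_*$ we have $\xi\le\operatorname{diam}(Z)/\gamma_{t_*}^3$, and at all frames $d_i(t)/\gamma_t\le t^2$. The two contracting recursions above then bound $t_0$ as claimed. $\square$

For $z=(x,y)$ and $u=(u_1,u_2)$ in $Z$, define
$$h_i^t(z,u)=\begin{cases}f_i^t(x,y)-f_i^t(u_1,y),&i\in\mathcal V_1,\\ g_i^t(x,u_2)-g_i^t(x,y),&i\in\mathcal V_2.\end{cases}$$
Their sum over $\mathcal V$ is
$$\Upsilon_t(z,u):=\Upsilon(z,u)+\varepsilon_t\big(\Psi(z)-\Psi(u)\big).$$
Each $h_i^t$ is $2L$-Lipschitz in $z$ and $L$-Lipschitz in $u$. Moreover,
$$|h_i^t(z,u)|\le L|z-u|,\qquad |h_i^{t+1}(z,u)-h_i^t(z,u)|\le\gamma_t|z-u|.\tag{14}$$

Our Lyapunov function corrects the squared distance by the remainders. With $K=10nL/\phi_*$, put
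$$W_t(u)=|z_t-u|^2-2\sum_{i\in\mathcal V}r_i(t)h_i^t(z_t,u)+\tfrac12K^2\gamma_t^2 .$$

**Lemma 5.2.** *Suppose A2–A5 hold. For $t\ge t_0$ and $u,\tilde u\in Z$,*
$$\tfrac12|z_t-u|^2\le W_t(u)\le\tfrac32|z_t-u|^2+K^2\gamma_t^2,\tag{15}$$
$$W_t(\tilde u)-W_t(u)\le|z_t-\tilde u|^2-|z_t-u|^2+K\gamma_t|\tilde u-u|,\tag{16}$$
$$W_{t+1}(u)\le W_t(u)-2\gamma_t\Upsilon_t(z_t,u)+C\gamma_t^2(1+|z_t-u|).\tag{17}$$

*Proof:* By Lemma 5.1(i) and (14), the middle term of $W_t(u)$ has absolute value at most
$$K\gamma_t|z_t-u|\le\tfrac12|z_t-u|^2+\tfrac12K^2\gamma_t^2 .$$
It is also $K\gamma_t$-Lipschitz in $u$. This gives (15) and (16).

For (17), take $i\in\mathcal V_1$. Write $\hat x,\breve x,q$ for its quantities at the first step of its round, and abbreviate $v=v_i(t)$ and $d=d_i(t)$. By (1), $|\hat x+v-u_1|^2\le|\hat x-dq-u_1|^2$. Expanding this and using convexity, we get
$$\langle v,\hat x-u_1\rangle\le-d\big(f_i^t(\hat x,\breve x)-f_i^t(u_1,\breve x)\big)+\tfrac12L^2d^2 .$$
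By Lemma 5.1, the numbers $d$, $|v|$ and $|(\hat x,\breve x)-z_t|$ are all at most $C\gamma_t$. Hence
$$\langle v_i(t),\bar x(k_t)-u_1\rangle\le-d_i(t)h_i^t(z_t,u)+C\gamma_t^2 .$$
For $i\in\mathcal V_2$, concavity gives the same bound for $\langle v_i(t),\bar y(k_t)-u_2\rangle$.

Multiply these inequalities by $p_i(t)\in[0,1]$ and expand $|z_{t+1}-u|^2$ using Lemma 5.1(ii) and (iii). We obtain
$$|z_{t+1}-u|^2\le|z_t-u|^2-2\sum_{i\in\mathcal V}p_i(t)d_i(t)h_i^t(z_t,u)+C\gamma_t^2(1+|z_t-u|).$$
Now substitute (6) and use $\gamma_{t+1}\le\gamma_t$:
$$\begin{aligned}W_{t+1}(u)-W_t(u)\le{}&-2\gamma_t\Upsilon_t(z_t,u)+C\gamma_t^2(1+|z_t-u|)\\&+2\sum_{i\in\mathcal V}r_i(t+1)\big[h_i^t(z_t,u)-h_i^{t+1}(z_{t+1},u)\big].\end{aligned}$$
Each bracket is at most $\gamma_t|z_t-u|+2L|z_{t+1}-z_t|$. Lemma 5.1(i) and (iii) now give (17). $\square$

The weights $\phi_i$ no longer appear in (17). This allows us to compare the network with the centralized flow over an infinite horizon. Lemma 2.2 applies with $M=nL$, since $F(z)$ contains $\big(\sum_{i\in\mathcal V_1}q_i,-\sum_{i\in\mathcal V_2}q_i\big)$ for any $q_i\in\partial_xf_i(z)$, respectively $q_i\in\partial_yg_i(z)$.

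**Lemma 5.3.** *Suppose A2–A5 hold, $\varepsilon_t\equiv0$ and $\nu>1/2$. For $s\ge t_0$, let $w$ be the trajectory with $w(0)=z_s$, and put $\tau_t=\sum_{j=s}^{t-1}\gamma_j$. Then*
$$\sup_{t\ge s}|z_t-w(\tau_t)|\le C_\nu s^{1/2-\nu},$$
*where $C_\nu$ depends only on $\nu,n,\eta,T,L$.*

*Proof:* Write $w_t=w(\tau_t)$ and $E_t=W_t(w_t)$. Integrate (2) over $[\tau_t,\tau_{t+1}]$ with $u=z_{t+1}$. Since $w$ and $\Upsilon$ are Lipschitz and $|z_{t+1}-z_t|\le C\gamma_t$,
$$|z_{t+1}-w_{t+1}|^2-|z_{t+1}-w_t|^2\le-2\gamma_t\Upsilon(w_t,z_t)+C\gamma_t^2 .$$
By (16), it follows that
$$E_{t+1}\le W_{t+1}(w_t)-2\gamma_t\Upsilon(w_t,z_t)+C\gamma_t^2 .$$
Apply (17) with $u=w_t$. The two $\Upsilon$ terms cancel by antisymmetry. By (15), $|z_t-w_t|\le1+E_t$, so
$$1+E_{t+1}\le(1+C\gamma_t^2)(1+E_t).$$
Since $E_s=K^2\gamma_s^2/2$, we get $E_t\le\exp\big(C\sum_{j\ge s}\gamma_j^2\big)-1$. The sum is at most $\frac{2\nu}{2\nu-1}s^{1-2\nu}$, and (15) completes the proof. $\square$

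### B. Proof of Theorem 4.1

*(Sufficiency)* For $s\ge t_0$, let $z^{*}_s\in Z^*$ be the limit of the trajectory that starts at $z_s$. Since $\sum_t\gamma_t=\infty$, Lemma 5.3 gives
$$\limsup_{t\to\infty}|z_t-z_s^*|\le C_\nu s^{1/2-\nu}.$$
The right side tends to zero as $s\to\infty$. Thus $\{z_t\}$ is a Cauchy sequence, and its limit lies in the closed set $Z^*$. By Lemma 5.1(iii), every agent's state converges to the corresponding component of this limit.

*(Necessity)* Let $w$ be a trajectory that does not converge to a point of $Z^*$. Its distance to each saddle point is non-increasing. Hence $w$ is bounded and $\operatorname{dist}(w(\tau),Z^*)$ decreases to some $\theta\ge0$. If $\theta=0$, then $w$ has a cluster point in $Z^*$ and must converge to it. So $\theta>0$.

Choose $b\ge t_*$ with $C_\nu b^{1/2-\nu}\le\theta/2$, and start the run in agreement at $w(0)$. Then $t_0=b$, and Lemma 5.3 gives $\operatorname{dist}(z_t,Z^*)\ge\theta/2$ for all $t$. Thus the network does not achieve a Nash equilibrium. $\square$

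### C. Proof of Theorem 4.2

Let $w$ be a trajectory. It is bounded, so $w(\tau_j)\to\bar w$ along some sequence $\tau_j\to\infty$. It suffices to prove that $\bar w\in Z^*$, because $|w(\tau)-\bar w|$ is then non-increasing.

Let $\tilde w(\tau)=(x(\tau),y(\tau))$ be the trajectory from $\bar w$. By Lemma 2.2, $\tilde w(\tau)=\lim_jw(\tau_j+\tau)$. Hence $|\tilde w(\tau)-z^*|$ is constant in $\tau$ for each $z^*\in Z^*$. By (2) and continuity, $\Upsilon(\tilde w(\tau),z^*)\le0$ for all $\tau$. The saddle inequalities then give
$$U(x(\tau),y^*)=U^*=U(x^*,y(\tau))\qquad\text{for all }\tau\ge0,\ (x^*,y^*)\in Z^*.\tag{18}$$
In case (iii), this says that $x(0)$ and $y(0)$ solve their separate problems, so $\bar w\in Z^*$.

In cases (i) and (ii), we may assume by symmetry that the hypothesis concerns $x$. We claim that $x(\tau)$ is a constant $\bar x$. In case (i), (18) says that $x(\tau)$ is the unique minimizer of $U(\cdot,y^*)$ on $X$. In case (ii), subtract the constant squared distances from $\tilde w(\tau)$ to two saddle points $(x^*_1,y^*)$ and $(x_2^*,y^*)$. This shows that $\langle x(\tau),x_1^*-x_2^*\rangle$ is constant. Such differences span $\mathbb R^{m_1}$, and the claim follows.

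Take $u=(u_1,y(\tau))$ in (2). Since $\dot x=0$, we obtain, for almost all $\tau$ and then by continuity for all $\tau$,
$$U(\bar x,y(\tau))\le U(u_1,y(\tau))\qquad(u_1\in X).\tag{19}$$
With $u_1=x^*$, (18) and (19) give $U(\bar x,y(\tau))\le U^*$. Next take $u=(\bar x,u_2)$ in (2):
$$\frac12\frac{d}{d\tau}|y(\tau)-u_2|^2\le U(\bar x,y(\tau))-U(\bar x,u_2)\le U^*-U(\bar x,u_2).$$
A nonnegative function cannot decrease forever at a fixed positive rate. Therefore $U(\bar x,u_2)\le U^*$ for every $u_2\in Y$. Together with (18), this shows that $(\bar x,y^*)\in Z^*$.

Applying (18) with $x^*=\bar x$ gives $U(\bar x,y(0))=U^*$. Thus $y(0)$ maximizes $U(\bar x,\cdot)$. By (19), $\bar x$ minimizes $U(\cdot,y(0))$. Hence $\bar w\in Z^*$. $\square$

### D. Proof of Theorem 4.3

In this proof, the constants $\mu$ and $C'$ may also depend on a fixed $z^*\in Z^*$.

*Step 1: The regularized equilibria.* Intersect $X$ and $Y$ with the closed balls of radius $\Psi(z^*)$ about the origin. The product of the resulting compact convex sets contains $z^*$. On this product, the function $U+\varepsilon(n_1\psi(x)-n_2\psi(y))$, with $\varepsilon>0$, has a saddle point $z^\varepsilon$ by the minimax theorem. That is,
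$$\Upsilon(z,z^\varepsilon)+\varepsilon\big(\Psi(z)-\Psi(z^\varepsilon)\big)\ge0\tag{20}$$
for all $z$ in the product.

Take $z=z^*$. Since $\Upsilon(z^*,z^\varepsilon)\le0$, we get $\Psi(z^\varepsilon)\le\Psi(z^*)$. So both components of $z^\varepsilon$ lie strictly inside the balls. The left side of (20) is convex in $z$ and vanishes at $z^\varepsilon$, so (20) holds on all of $Z$. In particular, $\Psi(z^\varepsilon)\le\min_{Z^*}\Psi$.

By (20), every cluster point of $z^\varepsilon$ as $\varepsilon\to0$ belongs to $Z^*$. Since $\Psi$ is strictly convex and coercive, $z^\varepsilon$ converges to the unique minimizer $z^\circ$ of $\Psi$ on $Z^*$.

We next strengthen (20). Apply it at $z^\varepsilon+s(z-z^\varepsilon)$, use convexity of $\Upsilon(\cdot,z^\varepsilon)$, divide by $s$, and let $s\downarrow0$. This gives
$$\Upsilon(z,z^\varepsilon)+\varepsilon\langle\nabla\Psi(z^\varepsilon),z-z^\varepsilon\rangle\ge0 .$$
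The points $z^\varepsilon$ are bounded, and the Hessian of $\Psi$ is continuous and positive definite. So there is $\mu>0$, independent of $\varepsilon$, such that
$$\Psi(z)-\Psi(z^\varepsilon)-\langle\nabla\Psi(z^\varepsilon),z-z^\varepsilon\rangle\ge\mu\chi(|z-z^\varepsilon|),\qquad \chi(s)=\min\{s,s^2\}.$$
For $|z-z^\varepsilon|\le1$ this follows from Taylor's formula, and for larger distances from convexity along rays. Writing $u_t=z^{\varepsilon_t}$, we conclude that
$$\Upsilon_t(z,u_t)\ge\mu\varepsilon_t\chi(|z-u_t|)\qquad(z\in Z).\tag{21}$$

Add (21) at index $t$ with $z=u_{t+1}$ to (21) at index $t+1$ with $z=u_t$. Since $\Psi$ is $n$-Lipschitz,
$$\mu\varepsilon_t\chi(|u_{t+1}-u_t|)\le n(\varepsilon_t-\varepsilon_{t+1})|u_{t+1}-u_t| .$$
The $u_t$ are bounded and $(\varepsilon_t-\varepsilon_{t+1})/\varepsilon_t\le1/t$. Hence $|u_{t+1}-u_t|\le C'/t$.

*Step 2: Tracking.* Let $E_t=W_t(u_t)$ and $D_t=|z_t-u_t|$. Combining (16), (17), (21), the bound on $|u_{t+1}-u_t|$ and $\gamma_t^2\le1/t$, we obtain
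$$E_{t+1}\le E_t-2\mu\gamma_t\varepsilon_t\chi(D_t)+C'(1+D_t)/t .$$
Fix $\theta\in(0,1)$. For $D\ge\theta$ we have $\chi(D)\ge\theta^2(1+D)/2$. Also $t\gamma_t\varepsilon_t\to\infty$, because $\nu+c<1$. Using (15), we find for all large $t$ that
$$\begin{aligned}D_t\ge\theta\ &\Longrightarrow\ E_{t+1}\le E_t-\tfrac12\mu\theta^2\gamma_t\varepsilon_t,\\ D_t<\theta\ &\Longrightarrow\ E_{t+1}\le2\theta^2 .\end{aligned}$$
Since $E_t\ge0$ and $\sum_t\gamma_t\varepsilon_t=\infty$, the second case must occur. Once it has occurred, both cases preserve the bound $E_t\le2\theta^2$. As $\theta$ is arbitrary, $E_t\to0$. By (15), $z_t\to z^\circ$, and Lemma 5.1(iii) gives convergence of all states. $\square$

### E. Proof of Theorem 4.4

Here $C'$ may depend on the quantities listed in the theorem. By (15), $0\le W_s(u)\le C'$ for $s\ge t_0$ and $u\in Z$. Divide (17) by $2\gamma_s$ and sum by parts. Since $1/\gamma_s=\sqrt s$ is increasing,
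$$\sum_{s=t_0}^t\Upsilon(z_s,u)\le\sum_{s=t_0}^t\frac{W_s(u)-W_{s+1}(u)}{2\gamma_s}+C'\sum_{s=t_0}^t\gamma_s\le C'\sqrt t .$$
By Lemma 5.1(iii), replacing $z_s$ with $(x_i(k_s),y_j(k_s))$ changes the sum by at most $C'\sqrt t$. The frames before $t_0$ contribute at most $C'$. By convexity of $\Upsilon(\cdot,u)$,
$$\operatorname{gap}\big(\tilde x_i(k),\tilde y_j(k)\big)\le C'/\sqrt t$$
for all $k$ in frame $t$. For such $k$ we have $t\le k+1$, and so
$$k+1\le k_{t+1}\le tN_t^2\lceil\ln(t+1)\rceil\le2tN_{k+1}^2\ln(k+2).$$
Substituting the resulting lower bound on $t$ proves the theorem. $\square$

### F. Proof of Theorem 4.5

(i) Let $X=Y=[-1,1]$. Agents of type A have objective $x^2-y^2$, and agents of type B have objective $(x-1)^2-y^2$. We describe two networks. In each, the second subnetwork is a copy of the first, and every agent always hears its own copy with weight one. Within a subnetwork, every agent gives weight $1/2$ to itself and weight $1/2$ to one agent of the other type. All initial values are zero.

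In the first network, each subnetwork has one agent of each type. In the second, each has two agents of type A and one of type B, and the type B agent listens to the two others alternately. Both networks satisfy A1–A4. Their unique equilibria are $(1/2,0)$ and $(1/3,0)$, respectively.

Under a label-free rule, induction on $k$ shows that all agents of the same type and on the same side have identical histories in the two networks. They cannot converge to both equilibria.

(ii) Let $n_1=n_2=1$, with communication at every step. Let $X=Y$ be the closed unit disc in $\mathbb R^2$, and let $U(x,y)=\langle x,y\rangle$. The unique equilibrium is the origin. Choose linearly independent $x(0),y(0)$ in the disc. For any stepsizes $\alpha,\beta\ge0$,
$$\det[x-\alpha y,\ y+\beta x]=(1+\alpha\beta)\det[x,y].$$
Projection onto the disc multiplies a vector by a positive number, so $\det[x(k),y(k)]$ never vanishes. If the states converged to the origin, both projections would eventually be inactive. From then on $|\det[x(k),y(k)]|$ would be positive and non-decreasing, which contradicts convergence to the origin. $\square$

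## VI. Examples

We give two analytical illustrations.

**Example 6.1.** Let $n_1=2$, and let the weight matrix of the first subnetwork be $\mathbf 1\pi(k)'$, where $\pi(k)$ switches arbitrarily between $(1/4,3/4)'$ and $(3/4,1/4)'$. Then $\phi(k)=\pi(k)$. The stepsize of [1, Theorem 4.4] at time $k$ is inversely proportional to $\pi_i(k+1)$. This number cannot be learned in advance: an adversary who sees an agent's estimate can always make it wrong by at least $1/4$.

It can, however, be observed afterwards. Apart from the contribution of the small stepsizes in (4), a displacement $v$ by agent $i$ at time $\kappa$ moves both states to $\hat x_i(\kappa)+\pi_i(\kappa+1)v$ at time $\kappa+2$. Rule (5) reads off this coefficient and carries the lost fraction into the next frame.

**Example 6.2.** Consider the Lagrangian
$$U(x,y)=\sum_i\big(H_i(x)+\langle y,B_ix-c_i\rangle\big)$$
on compact convex sets, where the $H_i$ are convex, possibly nonsmooth, and have a strictly convex sum. The function $U$ is affine in $y$, and $X^*$ is a single point. So neither hypothesis on $U$ in [1, Theorems 4.1, 4.4 and 4.5] holds, even when the graphs are balanced. Theorem 4.2(i) gives convergence of both the decisions and the multipliers under every switching sequence that satisfies A2 and A3, with no regularization.

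## VII. Conclusions

Causal stepsizes alone remove the bias caused by arbitrary UJSC row-stochastic switching, and the states already carry all the information needed to compute them. The resulting algorithm converges precisely for flow-convergent games. A local regularizer covers the other Lipschitz convex-concave games that have an equilibrium, and the averaged states attain the optimal rate exponent on bounded sets. The analysis assumes a common clock and exact transmission of states, as in [1]. We leave open whether the rule can be made robust to persistent communication noise, and whether the factor $N_{k+1}\sqrt{\ln(k+2)}$ in Theorem 4.4 can be removed.
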